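# The value of the Markov assumption in a Markov linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov linear model of Gutierrez and Müller, the response is a sum of independent contributions of qualitative predictors, and the predictors form a Markov chain. We ask how much data the Markov assumption saves when two categories of one predictor are compared, in mean or in variance, and each of at least two other predictors has $r$ categories.

With the assumption, the minimax error from $n$ observations has order $\min\{1,n^{-1/2}+\sqrt r/n\}$. A combination of three ordinary two-sample comparisons attains this rate. Without the assumption, the error has order $\log(r/n)/\log r$ for $n\le r/\log r$. The lower bound already holds for chains of order two and persists up to $n=(1-\varepsilon)r$. Consistent comparison thus takes $n\gg\sqrt r$ observations with one step of memory, and $r^{1-o(1)}$ with two.

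## 1 Introduction

We study the linear model of Gutierrez and Müller [5]. An individual is a path through $c$ columns of categories. Every category on the path adds a random contribution with its own mean and variance, and only the path and the total are recorded. The aim is to compare two categories of the same column.

The model takes its name from the assumption that the path is a Markov chain. However, the change of measure in [5] works for any law on paths, so it does not show what this assumption is worth. We answer this question when the other columns have many categories, say $r$ each, and $c\ge3$. We call the law of the path the *routing*. Under Assumption 1 below, the minimax errors for the difference of means and for the difference of variances have the following orders.

| Routing | Sample size | Minimax error |
|---|---|---|
| known | every $n$ | $n^{-1/2}$ |
| unknown, Markov | every $n$ | $\min\{1,\ n^{-1/2}+\sqrt r/n\}$ |
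| unknown, arbitrary | $n\le r/\log r$ | $\log(r/n)/\log r$ |
| unknown, arbitrary | $n\ge Cr$ | $n^{-1/2}$ |

For instance, at $n=r^{3/4}$ the error has order $r^{-1/4}$ for Markov routings, and it does not tend to zero for arbitrary routings. At $n=r/2$ it has order $r^{-1/2}$ for Markov routings, and it is still at least of order $1/\log r$ for arbitrary ones.

The reason for the fast rate is the following. Under Markov routing, the bias of a naive comparison is the sum of a part coming from the earlier columns and a part coming from the later ones. Matching individuals on the preceding column removes the first part, and matching on the following column removes the second. Adding the two matched comparisons and subtracting the naive one removes both. We never need two individuals who agree in both neighbouring columns.

The main work is the lower bound without the Markov property. For $c=3$, the observations are edges of a bipartite graph on the two large columns, and for $n\le(1-\varepsilon)r$ this graph consists mostly of small trees. We give the categories hidden positions in the plane and let each observation make a step $(\xi,\zeta)$ with $\xi+\zeta=\pm1$. This sum selects one of the two categories under comparison. The first coordinate carries the nuisance effects. The second is erased for most categories, which makes the selection random. A small tree cannot reveal which coordinate was erased, and exchanging the coordinates reverses the sign of the difference we want to estimate.

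### 1.1 Motivation

In a production network the columns are workstations and the categories are machines. A column may also record a lot, a tool or an operator, and it can then have more categories than there are inspected products. Markov routing means that the next machine depends only on the current one. Our results show that a rule which also looks one workstation further back can almost square the number of inspections needed.

### 1.2 Related work

Uniform routing is treated in [4] and Markov routing in [5], both for a fixed network. The estimator of [5] for unknown routing averages over complete paths and needs at least of order $r^{c-1}$ observations; see Remark 2.

Zeng, Balakrishnan, Han and Kennedy [13] obtain the mean squared error $1/n+r/n^2$ for a homogeneous treatment effect with one covariate having $r$ categories. Merging our two neighbouring columns into one covariate gives $r^2$ categories, and their bound then requires $n\gg r$. Theorem 6 retains the one-covariate rate for a whole Markov network, for variances as well as means. The pattern "left plus right minus centre" also occurs in inverse covariance matrices of graphical models on trees; compare [9].

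The closest result to Section 5 is due to Kong and Valiant [7]. They show that about $d^{1-\sqrt\epsilon}$ samples are necessary and sufficient to estimate the unexplained variance to accuracy $\epsilon$ in a $d$-dimensional regression with unknown covariance. Theorem 12 adapts their method of polynomial approximation and unbiased chain statistics. Their lower bound uses Gaussian designs and does not apply to categorical predictors. Our target is also different, since it can be estimated at rate $n^{-1/2}$ when the design law is known. Regression coefficients in dimension proportional to $n$ are studied in [2, 10], and least squares on an observed network in [6].

That knowledge of the design can change rates of estimation is a theme of Robins and Ritov [12]. Lemma 7 builds on the familiar fact that a long path looks locally like a shorter path together with a cycle; see [3] for arguments of this kind. Theorems 3 and 13 are benchmarks, proved with the standard tools of [8] and [1, 11]. To our knowledge, the rates for unknown routing with $n<r$, and the construction in Section 5.1, are new.

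### 1.3 Outline

Section 2 defines the model and the risks, and Section 3 treats known routing. The main results are Theorem 6 in Section 4, for Markov routing, and Theorems 10 and 12 in Section 5, for arbitrary routing. Section 6 gives two examples. The appendix contains a variance bound.

## 2 The model

There are $c\ge3$ columns. Column $j_0$ has two nodes, called $+1$ and $-1$, and every other column has $r\ge2$ nodes. A path contains one node of each column. Let $P$ be a random path with law $Q$. We write $T\in\{\pm1\}$ for its node in column $j_0$ and $\bar P$ for the set of its other nodes.

Every node $v$ has a random contribution $S(v)$ with unknown law, and the response is
$$Y=\sum_{v\in P}S(v).$$
We observe $n$ independent copies $O_1,\dots,O_n$ of $O=(P,Y)$. The quantities to be estimated are
$$\theta_1=\tfrac12\big(\mathbb E[S(+1)]-\mathbb E[S(-1)]\big),\qquad \theta_2=\tfrac12\big(\mathbb V[S(+1)]-\mathbb V[S(-1)]\big).$$

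**Assumption 1.** For fixed $\eta\in(0,1)$ and $K>1$:

1. the $S(v)$ are independent of each other and of $P$, and $\mathbb E[S(v)^4]\le1$;
2. $\mathbb E\big[\mathbb V[T\mid\bar P]\big]\ge\eta$;
3. $Q(v\in P)\le K/r$ for every node $v$ outside column $j_0$.

The second condition limits multicollinearity. The third says that no node carries more than $K$ times its share of the traffic. The first gives $|\theta_1|,|\theta_2|\le1$ and
$$\mathbb E[Y\mid P]=\theta_1T+f_1,\qquad \mathbb V[Y\mid P]=\theta_2T+f_2,\qquad \mathbb E[Y^4\mid P]\le c^4,\tag{1}$$
where $f_a=\sum_{v\in\bar P}\alpha_a(v)$ with $|\alpha_a(v)|\le2$.

For $a\in\{1,2\}$ we define, with all suprema taken subject to Assumption 1,
$$\mathcal R_a^{\rm known}=\sup_Q\inf_{\hat\theta}\sup_S\mathbb E|\hat\theta-\theta_a|,\qquad \mathcal R_a^{\rm all}=\inf_{\hat\theta}\sup_{Q,S}\mathbb E|\hat\theta-\theta_a|.$$
The risk $\mathcal R_a^{\rm Markov}$ is defined like $\mathcal R_a^{\rm all}$, with $Q$ restricted to time-inhomogeneous Markov chains. All statements below hold for both values of $a$. Unless we say otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $c,K,\eta$. We write $\operatorname{clip}$ for truncation to $[-1,1]$, and $[L]=\{1,\dots,L\}$.

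Our lower bounds use Le Cam's argument. Suppose that $\theta_a$ is constant on each of two mixtures of models, that the two values differ by $2\delta$, and that the two laws of the sample are at total variation distance at most $1/2$. Then every estimator has worst-case error at least $\delta/2$.

For a subsample $D$, let $\Delta_1(D)$ be half the difference between the sample means of the responses in the groups $T=+1$ and $T=-1$. Define $\Delta_2(D)$ in the same way with the unbiased sample variance $s^2$. Both are set to zero if a group has fewer than two members.

**Lemma 2.** *Let $Y_1,\dots,Y_M$ be independent, with $M\ge2$ and $\mathbb E[Y_k^4]\le c^4$. Their sample mean has standard deviation at most $c/\sqrt M$. Their sample variance has standard deviation at most $6c^2/\sqrt M$ and expectation*
$$\frac1M\sum_k\mathbb V[Y_k]+s^2(\mathbb EY_1,\dots,\mathbb EY_M).$$

**Proof.** The first claim is immediate. The sample variance is the average of $(Y_k-Y_l)^2/2$ over all pairs $k<l$, which gives its expectation. Each term has second moment at most $4c^4$ and is independent of all but at most $2M$ terms. The variance is therefore at most $16c^4/(M-1)$. ∎

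## 3 Known transition model

When $Q$ is known, the width $r$ plays no role. We use a change of measure with the overlap weights of [8].

**Theorem 3.** *We have $\mathcal R_a^{\rm known}\asymp n^{-1/2}$.*

**Proof.** Keep an observation with $T=t$ and $\bar P=p$ with probability $Q(T=-t\mid\bar P=p)$. The probability of seeing and keeping $(t,p)$ is $\frac14Q(\bar P=p)\,\mathbb V[T\mid\bar P=p]$, which does not depend on $t$. Among the kept observations, $T$ is thus independent of $\bar P$.

Each group has a binomial size with mean at least $\eta n/4$, so both sizes exceed $\eta n/8$ except with probability $C/n$. Given group sizes of at least two, $\Delta_a$ of the kept sample is unbiased for $\theta_a$. Lemma 2 gives the upper bound for its clipped version.

For the lower bound, take uniform routing and let all contributions vanish except $S(+1)$. Let $S(+1)$ be Bernoulli with parameter $1/4$ or $1/4+\delta$, where $\delta\le1/8$. Both targets change by order $\delta$, and the Kullback–Leibler divergence is at most $Cn\delta^2$. By Pinsker's inequality, we may take $\delta$ to be a small multiple of $n^{-1/2}$. ∎

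## 4 Markov chain transition model

Let $Q$ be Markov. Denote by $X$ and $Z$ the nodes immediately before and after $T$. If $j_0$ is the first or last column, the missing neighbour is a constant. Write
$$Y=Y^{<}+S(T)+Y^{>},$$
where $Y^<$ and $Y^>$ collect the earlier and the later contributions. Let $\beta_1^<$ and $\beta_2^<$ be half the differences of the conditional means and of the conditional variances of $Y^<$, given $T=+1$ and given $T=-1$. Define $\beta_a^>$ likewise.

Let $D$ be the whole sample, and let $N_{x,t}$ count its observations with $X=x$ and $T=t$. For each $x$, retain the first $\min(N_{x,+1},N_{x,-1})$ observations of each sign that pass through $x$. This gives a subsample $D_X$ with
$$M_X=\sum_x\min(N_{x,+1},N_{x,-1})$$
members in each group. Define $D_Z$ and $M_Z$ in the same way from $Z$.

**Lemma 4.** *Whenever both groups of the subsample concerned have at least two members,*
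$$\begin{aligned}
\mathbb E[\Delta_a(D)\mid (T_k)_k]&=\theta_a+\beta_a^<+\beta_a^>,\\
\mathbb E[\Delta_a(D_X)\mid (X_k,T_k)_k]&=\theta_a+\beta_a^>,\\
\mathbb E[\Delta_a(D_Z)\mid (T_k,Z_k)_k]&=\theta_a+\beta_a^<.
\end{aligned}$$

**Proof.** Given $T$, the three summands of $Y$ are independent. This proves the first identity.

Given $(X,T)=(x,t)$, they are again independent. The law of $Y^<$ then depends only on $x$, and that of $Y^>$ only on $t$. The two groups of $D_X$ contain each value of $x$ equally often. Hence the means and variances of $Y^<$ have the same averages in both groups. Moreover, the two lists of conditional means of $Y$ agree up to order and a common shift, so they have the same sample variance. The second identity now follows from Lemma 2, and the third follows by reversing the chain. ∎

**Lemma 5.** *For $n\ge2$ and $M\in\{M_X,M_Z\}$,*
$$\frac1{\mathbb EM}\le\frac{24}{\eta n}+\frac{288\,r}{\eta^2n^2},\qquad \mathbb V[M]\le2\,\mathbb EM.$$

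**Proof.** We treat $M_X$. Put $q_x=\min_tQ(X=x,T=t)$. Then
$$4\sum_xq_x\ge\mathbb E\,\mathbb V[T\mid X]\ge\mathbb E\,\mathbb V[T\mid\bar P]\ge\eta.$$
Count $(x,+1)$ only among the first $\lfloor n/2\rfloor$ observations, and $(x,-1)$ only among the next $\lfloor n/2\rfloor$. These counts dominate independent, identically distributed binomial variables $B,B'$ with mean $\mu_x=\lfloor n/2\rfloor q_x$. By Cauchy–Schwarz,
$$\mu_x^4=(\mathbb E[BB'])^2\le\mathbb E[\min(B,B')]\;\mathbb E[BB'(B+B')]\le2\mu_x^2(1+\mu_x)\,\mathbb E[\min(B,B')].$$
With $\mu=\sum_x\mu_x\ge\eta n/12$, another application of Cauchy–Schwarz gives
$$\mathbb EM_X\ge\sum_x\frac{\mu_x^2}{2(1+\mu_x)}\ge\frac{\mu^2}{2(r+\mu)}.$$

Let $M^{(k)}$ be the value of $M_X$ computed without observation $k$. The difference $M_X-M^{(k)}$ is $0$ or $1$, and it is $0$ unless observation $k$ belongs to $D_X$. The Efron–Stein inequality gives $\mathbb V[M_X]\le\sum_k\mathbb E(M_X-M^{(k)})^2\le2\,\mathbb EM_X$. ∎

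**Definition 1.** We set
$$\hat\theta_a=\operatorname{clip}\big(\Delta_a(D_X)+\Delta_a(D_Z)-\Delta_a(D)\big).$$

**Theorem 6.** *There is an absolute constant $C$ such that, for Markov routing and under parts 1 and 2 of Assumption 1,*
$$\mathbb E|\hat\theta_a-\theta_a|\le Cc^a\Big(\frac1{\sqrt{\eta n}}+\frac{\sqrt r}{\eta n}\Big).$$
*Moreover, $\mathcal R_a^{\rm Markov}\asymp\min\{1,\ n^{-1/2}+\sqrt r/n\}$.*

**Proof.** Let $M_0=\frac12\min(\mathbb EM_X,\mathbb EM_Z)$. We may assume $n\ge2$ and $M_0\ge2$, since otherwise Lemma 5 and the bound $|\hat\theta_a-\theta_a|\le2$ suffice. By Chebyshev's inequality, both $M_X$ and $M_Z$ are at least $M_0$ except with probability $8/M_0$. In that case both groups of $D$ also have at least $M_0$ members.

The biases in Lemma 4 cancel in Definition 1. Apply Lemma 2 to each of the three statistics, under its own conditioning and on the event that its own groups have at least $M_0$ members. This gives
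$$\mathbb E|\hat\theta_a-\theta_a|\le18c^aM_0^{-1/2}+16/M_0,$$
and Lemma 5 proves the upper bound.

For the lower bound, let $X$ denote the node in a column adjacent to $j_0$, and give the nodes of this column independent uniform signs $\sigma_x$. Let $X$ be uniform and
$$Q(T=t\mid X=x)=\tfrac12(1+\gamma t\sigma_x),\qquad\gamma=\sqrt{1-\eta}.$$
All other columns are uniform and independent. This routing is Markov and satisfies Assumption 1. For $\delta\le1/8$ consider two models, in which all contributions not mentioned are zero.

- In the first, $S(x)$ is Bernoulli$(1/4+\delta\sigma_x)$. Here $\theta_1=\theta_2=0$.
- In the second, $S(t)$ is Bernoulli$(1/4+\gamma\delta t)$. Here $\theta_1=2\theta_2=\gamma\delta$.

The paths have the same law in both mixtures, and given the paths the signs are independent. If $x$ is visited by observation $k$ alone, then $\sigma_x$ has conditional mean $\gamma T_k$, so $Y_k$ has the same conditional law in both mixtures. By convexity, every other observation adds at most $C\delta^2$ to the Kullback–Leibler divergence. The expected number of such observations is at most $\min(n,n^2/r)$. We conclude by taking $\delta$ to be a small multiple of the claimed rate. ∎

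**Remark 1.** If column $j_0$ has more than two nodes, we discard the paths that avoid the two being compared. This conditioning preserves the Markov property. The upper bound then applies with $n$ the number of remaining paths and $\eta$ computed for the conditional routing.

**Remark 2.** With the uniform reference measure, the mean estimator in [5, Section 5.2] equals $r^{-(c-1)}$ times a sum of sample means, one for each distinct observed path through the node. Its expected absolute value is at most $cn/r^{c-1}$. It therefore tends to zero when $n=o(r^{c-1})$, whatever the true means are.

## 5 Arbitrary transition model

### 5.1 A routing with memory two

Fix $\varepsilon\in(0,1)$ and let $n\le(1-\varepsilon)r$. In this subsection constants may also depend on $\varepsilon$. Choose an integer $b\ge2$ and a number $\kappa>1$ such that
$$\kappa^3\le\min\{K,(1-\varepsilon)^{-1/2}\},\qquad\kappa^{-4}(1-1/b)^3\ge\eta.$$
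Set
$$m=\Big\lceil\frac{4\log r}{\log(r/n)}\Big\rceil,\qquad H=b(m+1),\qquad L=2bH.$$
Thus $L\asymp\log r/\log(r/n)$, and in particular $L\lesssim\log r$.

The set of *steps* is
$$\mathcal E=\{(\xi,\zeta)\in\mathbb Z^2:\ |\xi|,|\zeta|\le b,\ \xi+\zeta=\pm1\}.$$
It has $4b$ elements and is invariant under negation and under exchange of the coordinates. The set of *types* is
$$\Omega=[L]\times\big([2H]\cup\{*\}\big),$$
with the convention $*+\zeta=*$. A type $\sigma$ has weight $\omega(\sigma)=L-2H$ if its second coordinate is $*$, and weight $1$ otherwise. The total weight is $L^2$.

Let $d(\sigma)\in[4b]$ be the number of steps $e$ with $\sigma+e\in\Omega$. Put
$$\mathcal Z=\sum_\sigma\omega(\sigma)d(\sigma),\qquad\pi(\sigma)=\frac{\omega(\sigma)d(\sigma)}{\mathcal Z},\qquad W_e(\sigma,\sigma')=\frac{\mathbf 1\{\sigma'=\sigma+e\}}{d(\sigma)\pi(\sigma')}.$$
Steps preserve weights, so $W_e(\sigma,\sigma')=W_{-e}(\sigma',\sigma)$. In other words, the walk that takes a uniformly chosen admissible step is reversible with respect to $\pi$. We also have
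$$\sum_{e,\sigma'}W_e(\sigma,\sigma')\pi(\sigma')=1,\qquad\sum_eW_e(\sigma,\sigma')\le\frac1{\pi(\sigma')}\le\mathcal Z\le4bL^2.\tag{2}$$

Let $G$ be a finite bipartite multigraph with edges $(x_k,z_k)$. We define a probability measure $\nu_G$ on assignments of types to its vertices and steps to its edges by
$$\nu_G\big((\sigma_v)_v,(e_k)_k\big)\ \propto\ \prod_v\pi(\sigma_v)\prod_kW_{e_k}(\sigma_{x_k},\sigma_{z_k}).$$
Different components are independent under $\nu_G$. On a tree, $\nu_G$ is the stationary walk indexed by that tree, so every vertex has a type with law $\pi$.

**Lemma 7.** *If $G$ is a tree of diameter at most $m$, then $(\xi_k,\zeta_k)_k$ and $(\zeta_k,\xi_k)_k$ have the same law under $\nu_G$.*

**Proof.** Choose a root. An assignment of steps determines the displacement $h_v\in\mathbb Z^2$ of each vertex from the root, and $|h_v|_\infty\le bm$. The probability of this assignment is
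$$\frac1{\mathcal Z}\sum_{\sigma\in\Omega}\omega(\sigma)F(\sigma),\qquad F(\sigma)=\prod_v d(\sigma+h_v)^{1-\deg v},\tag{3}$$
where $F(\sigma)=0$ if some $\sigma+h_v$ lies outside $\Omega$. The number $F(\sigma)$ depends on $\sigma$ only through its *view*
$$\{h\in\mathbb Z^2:\ |h|_\infty\le H,\ \sigma+h\in\Omega\}.$$
We compare these views with those in the square $[L]^2$.

- For $j\le H$, the type $(i,j)$ has the view of the point $(i,j)$.
- For $H<j\le2H$, it has the view of the point $(i,j+L-2H)$.
- The type $(i,*)$ has the view of each of the $L-2H$ points $(i,j)$ with $H<j\le L-H$.

The sum in (3) therefore equals the corresponding sum over $[L]^2$, with unit weights and with $d$ computed in the square. Both the square and $\mathcal E$ are invariant under exchange of the coordinates. ∎

Take three consecutive columns that include $j_0$, and write $X,Z$ for the nodes of the path in the two large ones. The remaining columns will be uniform and independent, with zero contributions. Every such routing is a Markov chain of order two.

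Assign a type $\sigma_v$ to each of the $2r$ nodes of the two large columns. We call the assignment *balanced* if, in both columns, every type $\sigma$ occurs between $r\pi(\sigma)/\kappa$ and $\kappa r\pi(\sigma)$ times. By (2), balanced assignments exist for large $r$. Given one, draw $(X,e,Z)$ with probabilities
$$\frac{W_e(\sigma_x,\sigma_z)}{r^2\Lambda},\qquad\text{where}\quad\Lambda=r^{-2}\sum_{x,e,z}W_e(\sigma_x,\sigma_z),\tag{4}$$
and put $T=\xi+\zeta$ for $e=(\xi,\zeta)$.

**Lemma 8.** *For a balanced assignment, each of the $2r$ nodes has probability at most $\kappa^3/r$, each pair $(x,z)$ has probability at most $CL^2/r^2$, and $\mathbb E\,\mathbb V[T\mid X,Z]\ge\eta$.*

**Proof.** By (2), reversibility and balance, we have $\kappa^{-2}\le\Lambda\le\kappa^2$. Likewise, the sum of $W_e(\sigma_x,\sigma_z)$ over $(e,z)$, or over $(x,e)$, is at most $\kappa r$. Together with (2), this proves the first two claims.

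Suppose $X$ and $Z$ have types $(i,*)$ and $(i+\xi,*)$ with $|\xi|<b$. Exactly two steps join these types, namely $(\xi,1-\xi)$ and $(\xi,-1-\xi)$. They have equal weight, so $\mathbb V[T\mid X,Z]=1$. There are at least $(4b-2)(L-b)$ choices of $i$ and such a step. Each choice has probability at least $\kappa^{-4}(L-2H)/(4bL^2)$. Their total probability is at least $\kappa^{-4}(1-1/b)^3\ge\eta$. ∎

From now on, $G$ is the multigraph on the $2r$ nodes whose edges are the observed pairs $(X_k,Z_k)$, $k\le n$. Let $\chi$ be the sum of the squares of the numbers of vertices in its components. Let $J$ be the number of edges in components that are not trees; a double edge counts as a cycle. A *trail* is a walk that repeats no edge.

**Lemma 9.** *For every balanced assignment,*
$$\mathbb P(G\text{ has a trail with }m+1\text{ edges})\le2/r,\qquad\mathbb E\chi\le Cr,\qquad\mathbb EJ\le CL^2.$$

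**Proof.** Put $\lambda=\kappa^3n/r$, so that $\lambda\le(n/r)^{1/2}\le(1-\varepsilon)^{1/2}$. A trail is given by a starting column and a sequence of distinct observations. Every observation after the first must contain a node determined by its predecessor. By Lemma 8, the expected number of trails with $\ell$ edges is at most $2n\lambda^{\ell-1}$.

The first claim follows from $\lambda^m\le r^{-2}$. Since $\chi$ counts ordered pairs of connected vertices, we also get $\mathbb E\chi\le2r+2n/(1-\lambda)$.

Every edge counted by $J$ starts a trail whose last vertex occurs earlier in the trail. Indeed, either the edge lies on a cycle, or we can cross it towards a cycle and then go round that cycle. The last observation of such a trail of length $\ell$ must equal one of at most $\ell$ prescribed pairs. Hence
$$\mathbb EJ\le\sum_{\ell\ge2}2n\lambda^{\ell-2}\cdot n\ell\,\frac{CL^2}{r^2}\lesssim L^2.\qquad∎$$

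**Theorem 10.** *For $n\le(1-\varepsilon)r$,*
$$\mathcal R_a^{\rm all}\gtrsim\frac{\log(r/n)}{\log r}.$$
*This remains true if the routing is known to be a Markov chain of order two.*

**Proof.** For bounded $r$ the uniform routing in the proof of Theorem 3 suffices, so let $r$ be large.

*The contributions.* Let $s\in\{\pm1\}$ and $0<\delta\le1/(12L)$. Write $i_v$ for the first coordinate of $\sigma_v$. On the three chosen columns, let $S(v)$ be Gaussian with mean and variance both equal to $u_v$, where
$$u_x=\tfrac16+2s\delta i_x,\qquad u_t=\tfrac16+s\delta t,\qquad u_z=\tfrac16-2s\delta i_z.$$
These numbers lie in $[0,1/3]$, so the fourth moments $u^4+6u^3+3u^2$ are less than one. By Lemma 8, Assumption 1 holds. We have $\theta_1=\theta_2=s\delta$.

An observation with step $(\xi,\zeta)$ has $i_Z-i_X=\xi$. Its response is therefore Gaussian with mean and variance
$$\tfrac12+s\delta(\zeta-\xi)\in[\tfrac13,\tfrac23].\tag{5}$$
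Exchanging $\xi$ and $\zeta$ leaves $T$ unchanged and has the same effect on (5) as reversing $s$.

*The prior.* For both values of $s$, draw a balanced assignment with probability proportional to $\Lambda^n\prod_v\pi(\sigma_v)$. The law of $G$, with its edges labelled by $k$, does not depend on $s$ and satisfies the bounds of Lemma 9. The factor $\Lambda^n$ cancels the normalisation in (4). Hence, given $G$, the types and steps have exactly the law $\nu_G(\,\cdot\mid\text{balanced})$.

*Removing the conditioning.* Fix a column and a type $\sigma$, and let $N_\sigma$ count the nodes of that type in that column. Under $\nu_G$ the tree components are independent, and each of their vertices has a type with law $\pi$. The other components contain at most $J$ vertices. Thus
$$\mathbb E_{\nu_G}|N_\sigma-r\pi(\sigma)|\le\sqrt\chi+J.$$
There are at most $L^2$ types. Markov's inequality, (2) and Lemma 9 give
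$$\mathbb E\big[\nu_G(\text{not balanced})\big]\le\frac{CL^4}r\,\mathbb E[\sqrt\chi+J]\le\frac{CL^4(\sqrt r+L^2)}r=o(1).$$
Replacing the conditioned measure by $\nu_G$ therefore changes each law of the sample by $o(1)$ in total variation, uniformly in $n$.

*Comparing the two signs.* Make this replacement, and fix a graph $G$ with no trail of $m+1$ edges. The data on different components are independent. On every tree component, Lemma 7 and (5) show that $(T_k,Y_k)_k$ has the same law for both signs.

On the other components, use the same steps for both signs. By (5), each of these $J$ observations adds at most $C\delta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the conditional laws are at distance at most $C\delta\sqrt J$.

Altogether, the two mixtures are at total variation distance at most
$$o(1)+2/r+C\delta\,\mathbb E\sqrt J\le o(1)+C\delta L.$$
This is less than $1/2$ if $\delta$ is a small multiple of $1/L$. Le Cam's argument gives the lower bound $\delta/2\asymp\log(r/n)/\log r$. ∎

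**Remark 3.** The comparison in [5] assumes that $Q$ is equivalent to the uniform routing. Adding this requirement does not change $\mathcal R_a^{\rm all}$. Indeed, mixing $Q$ with an arbitrarily small amount of uniform routing changes the law of the sample arbitrarily little. It also preserves Assumption 1, because $\mathbb E\,\mathbb V[T\mid\bar P]=\min_g\mathbb E(T-g(\bar P))^2$ is concave in $Q$.

### 5.2 Estimation for $n\le r$

We now construct estimators for arbitrary routing, following the method of [7]. Consider the kernel
$$\Gamma(O,O')=\frac r{K(c-1)}\,|\bar P\cap\bar P'|.$$
By Assumption 1,
$$0\le\Gamma\le r,\qquad\mathbb E[\Gamma(o,O)]\le1\quad\text{for every }o.\tag{6}$$
Let $A$ be the integral operator with kernel $\Gamma$ on the space of square integrable functions of $O$. Then $A=BB^*$, where $B$ acts on the Euclidean space $\mathbb R^{(c-1)r}$ by
$$B\alpha=\Big(\frac r{K(c-1)}\Big)^{1/2}\sum_{v\in\bar P}\alpha(v).$$
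By (6) and Schur's test, the spectrum of $A$ lies in $[0,1]$.

For an integer $m\ge1$, let $\mathsf T_m$ be the Chebyshev polynomial and put
$$q(x)=\frac{1-\mathsf T_m(1-2x)}{2m^2x},\qquad\text{so that}\qquad q(\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2.$$
This polynomial has degree $m-1$, and $q(0)=1$. On $[0,1]$ it satisfies $0\le q\le1$ and $xq(x)\le m^{-2}$. Its roots are positive, so the absolute values of its coefficients sum to $q(-1)\le6^m$.

For $\vartheta\in[-1,1]$ write $Y_\vartheta=Y-\vartheta T$, and define
$$\tau=\langle q(A)T,T\rangle,\qquad\tau_1=\langle q(A)T,Y\rangle,\qquad\tau_2(\vartheta)=\langle q(A)T,\ Y_\vartheta\cdot q(A)Y_\vartheta\rangle.$$

**Lemma 11.** *We have $\tau\ge\eta$ and*
$$|\tau_1-\theta_1\tau|\le\frac Cm,\qquad|\tau_2(\vartheta)-\theta_2\tau|\le C\Big(\frac1m+|\vartheta-\theta_1|\Big).$$

**Proof.** The function $T^\circ=T-\mathbb E[T\mid\bar P]$ lies in $\ker A$, and $q(A)$ dominates the orthogonal projection onto $\ker A$. Hence $\tau\ge\langle T,T^\circ\rangle^2/\|T^\circ\|^2=\|T^\circ\|^2\ge\eta$.

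By (1), $f_a$ is the image under $B$ of a vector of length at most $2(c-1)\sqrt K$. Since $\|q(A)B\|^2=\|Aq(A)^2\|\le m^{-2}$, we get
$$\|q(A)f_a\|\le C/m.\tag{7}$$
As $q(A)T$ is a function of $P$, we have $\tau_1-\theta_1\tau=\langle T,q(A)f_1\rangle$. This gives the first bound.

Next put $g=\mathbb E[Y_\vartheta\mid P]=f_1+(\theta_1-\vartheta)T$, so that $|g|\le c+1$. Since $Y_\vartheta-g\in\ker A$, we have $q(A)Y_\vartheta=Y_\vartheta-g+q(A)g$. Therefore
$$\mathbb E[Y_\vartheta\cdot q(A)Y_\vartheta\mid P]=\theta_2T+f_2+g\cdot q(A)g,$$
and so
$$\tau_2(\vartheta)-\theta_2\tau=\langle T,q(A)f_2\rangle+\langle q(A)T,\ g\cdot q(A)g\rangle.$$
The second bound follows from (7) and $\|q(A)\|\le1$. ∎

**Theorem 12.** *For $r\ge16$ and $n\le r$,*
$$\mathcal R_a^{\rm all}\lesssim\frac{\log(r/n)+\log\log r}{\log r}.$$

**Proof.** Put $h=\log(r/n)+\log\log r\ge1$ and $m=\lfloor\log r/(20h)\rfloor$. If $m=0$, the estimator $0$ suffices. Otherwise $n\ge r^{19/20}$. Form $3m$ disjoint blocks of $N=\lfloor n/(3m)\rfloor\ge n/(6m)$ observations each. Then
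$$1+r/N\le7mr/n\le e^h.$$

Expanding $q$ expresses $\tau$, $\tau_1$ and $\tau_2(\vartheta)$ as linear combinations of chain moments
$$\mathbb E\Big[\prod_{i=1}^\ell\phi_i(O_i)\prod_{i=1}^{\ell-1}\Gamma(O_i,O_{i+1})\Big].\tag{8}$$
For example, $\langle A^iT,\,Y_\vartheta\cdot A^jY_\vartheta\rangle$ has length $\ell=i+j+1$, with a factor $T$ at position $1$ and factors $Y_\vartheta$ at positions $i+1$ and $\ell$. The lengths are at most $m$ for $\tau$ and $\tau_1$, and less than $2m$ for $\tau_2$. The absolute values of the coefficients sum to at most $36^m$. At most three of the $\phi_i$ differ from $1$, and they satisfy $\mathbb E[\phi_i^2\mid P]\le C$ by (1).

Estimate (8) without bias by averaging over all choices of one observation from each of $\ell$ blocks. Use the first $m$ blocks for $\hat\tau$ and $\hat\tau_1$, and the other blocks for $\hat\tau_2(\vartheta)$. By Lemma 17 in the appendix, the three standard deviations are at most
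$$C\,36^me^{mh}\sqrt{m/N}\le Cm\,r^{0.18+0.05-0.475}\le C/m,$$
uniformly in $\vartheta$. Here we used $m\le mh\le(\log r)/20$. Finally, set
$$\tilde\theta_1=\operatorname{clip}\frac{\hat\tau_1}{\max(\hat\tau,\eta)},\qquad\tilde\theta_2=\operatorname{clip}\frac{\hat\tau_2(\tilde\theta_1)}{\max(\hat\tau,\eta)}.$$
Since $\tau\ge\eta$, we have $\eta|\tilde\theta_1-\theta_1|\le|\hat\tau_1-\theta_1\tau|+|\hat\tau-\tau|$. Lemma 11 gives $\mathbb E|\tilde\theta_1-\theta_1|\le C/m$. The same argument applies to $\tilde\theta_2$, because $\tilde\theta_1$ is independent of the blocks used for $\hat\tau_2$. We conclude with $1/m\le40h/\log r$. ∎

### 5.3 Estimation for $n\ge Cr$

Once $n$ is a large multiple of $r$, least squares and a quadratic estimator in the style of [1, 11] restore the parametric rate. By Theorem 10, the error thus falls from at least order $1/\log r$ to order $r^{-1/2}$ while $n$ grows by a constant factor.

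**Theorem 13.** *For $n\ge10cr/\eta$ we have $\mathcal R_a^{\rm all}\asymp n^{-1/2}$.*

**Proof.** The lower bound follows from Theorem 3. For the upper bound, regard $T,Y,f_1,f_2$ as vectors in $\mathbb R^n$. We use the elementary bound $\mathbb V[u^\top Fu]\le C\operatorname{tr}F^2$, valid for symmetric $F$ when $u$ has independent centred coordinates with bounded fourth moments.

Let $\mathcal A\subset\mathbb R^n$ be spanned by the indicator vectors of the nodes outside column $j_0$. It contains $f_1,f_2$ and has dimension at most $cr$. Let $\Pi$ be the orthogonal projection onto $\mathcal A^\perp$, and let $\Psi=(\Pi_{kl}^2)_{k,l}$. The row sums of $\Psi$ are $\Pi_{kk}\le1$, so $\|\Psi\|\le1$. Let $\Pi'$ be the orthogonal projection onto $(\Psi\mathcal A)^\perp$.

The matrices $F_1=\Pi$ and $F_2=\Psi\Pi'\Psi$ lie between $0$ and $I$, and depend only on $(\bar P_k)_k$. We have $\operatorname{tr}F_1\ge n-cr$ and
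$$\operatorname{tr}F_2\ge\operatorname{tr}\Psi^2-cr\ge\sum_k\Pi_{kk}^4-cr\ge n-5cr.$$
Given $(\bar P_k)_k$, the form $T^\top F_aT$ therefore has variance at most $Cn$ and mean at least
$$\sum_k(F_a)_{kk}\mathbb V[T_k\mid\bar P_k]\ge\sum_k\mathbb V[T_k\mid\bar P_k]-\eta n/2.$$
Two applications of Chebyshev's inequality show that both forms are at least $\eta n/4$ except with probability $C/n$. If this fails we return $0$. From now on we condition on paths for which it holds.

Write $Y=\theta_1T+f_1+u$ and $\check\theta_1=T^\top\Pi Y/T^\top\Pi T$. The error $\rho=\theta_1-\check\theta_1$ satisfies $\mathbb E\rho^2\le C/n$. Put $w=\Pi'\Psi T$ and $F=\Pi\operatorname{diag}(w)\Pi$. Then $|w|^2\ge\eta n/4$ and $\operatorname{tr}F^2\le|w|^2$. Define
$$\check\theta_2=\frac{(Y-\check\theta_1T)^\top F(Y-\check\theta_1T)}{|w|^2}=\frac{u^\top Fu+2\rho\,T^\top Fu+\rho^2\,T^\top FT}{|w|^2}.$$
The first term in the numerator has mean $w^\top\Psi(\theta_2T+f_2)=\theta_2|w|^2$ and standard deviation at most $C|w|$. Since $|FT|\le|w|\sqrt n$, Cauchy–Schwarz bounds the expected absolute values of the other two terms by $C|w|$. Hence $\mathbb E|\check\theta_2-\theta_2|\le C/|w|\le C/\sqrt n$. ∎

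Theorems 6, 10 and 12 answer the question of the introduction.

**Corollary 14.** *For $r\ge16$ and $n\le r/\log r$,*
$$\mathcal R_a^{\rm all}\asymp\frac{\log(r/n)}{\log r}.$$
*As $r\to\infty$, with $n=n(r)$ arbitrary,*
$$\mathcal R_a^{\rm Markov}\to0\iff\frac n{\sqrt r}\to\infty,\qquad\qquad\mathcal R_a^{\rm all}\to0\iff\liminf\frac{\log n}{\log r}\ge1.$$

**Remark 4.** We do not determine the exact order of $\mathcal R_a^{\rm all}$ throughout $r/\log r<n<10cr/\eta$. Up to $n=(1-\varepsilon)r$, our bounds differ by at most a factor of order $\log\log r$. Also, part 2 of Assumption 1 is a condition on the average. We do not know the rate for arbitrary routing if $\mathbb V[T\mid\bar P]\ge\eta$ is required on every path.

## 6 Examples

**Example 15 (Binary errors).** Take three columns, each with the nodes $\pm1$. The first node is uniform, and each transition keeps the sign with probability $3/4$. The contributions are Bernoulli defects. The nodes $+1,-1$ have defect probabilities $0.2,\,0$ in the first column, $0,\,0.1$ in the second, and $0.4,\,0$ in the third. We compare the nodes of the second column.

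Given $T=+1$ and $T=-1$, the variable $Y^<$ is Bernoulli with parameter $0.15$ and $0.05$, and $Y^>$ is Bernoulli with parameter $0.3$ and $0.1$. Lemma 4 gives the following expected differences.

| | Unmatched | Matched on $X$ | Matched on $Z$ | Combined | True value |
|---|---|---|---|---|---|
| Means | $0.20$ | $0.10$ | $0$ | $-0.10$ | $-0.10$ |
| Variances | $0.11$ | $0.03$ | $-0.01$ | $-0.09$ | $-0.09$ |

None of the three comparisons of means points to the faulty node, but their combination does.

**Example 16 (A wide network).** Let $r=10^4$ and $n=10^3$, and suppose the routing happens to be uniform. The expected number of pairs of observations with opposite signs and the same $X$ is $\binom n2/(2r)\approx25$, and the same holds for $Z$. These are the pairs available to the estimator of Definition 1. The expected number of such pairs that share both $X$ and $Z$ is about $0.0025$, so matching on both neighbours at once would almost always leave no data.

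## A The variance of a chain statistic

**Lemma 17.** *Let $\Gamma$ be a symmetric kernel that depends only on the paths and satisfies (6), and suppose that $\mathbb E[\phi_i^2\mid P]\le b_i$ for $i\in[\ell]$. Take $\ell$ disjoint blocks of $N$ observations, and let*
$$\Phi=N^{-\ell}\sum_{k_1,\dots,k_\ell}\ \prod_{i=1}^\ell\phi_i(O_{k_i})\prod_{i=1}^{\ell-1}\Gamma(O_{k_i},O_{k_{i+1}}),$$
*where $k_i$ runs through block $i$. Then*
$$\mathbb V[\Phi]\le b_1\cdots b_\ell\,\frac\ell N\Big(1+\frac rN\Big)^{\ell-1}.$$

**Proof.** Terms with no common index are independent. Consider two terms whose indices agree in exactly $j\ge1$ positions. Their means are equal, so their covariance is at most the expectation of their product. Given the paths, the product of all their factors $\phi_i$ has expected absolute value at most $b_1\cdots b_\ell$.

The factors $\Gamma$ form a connected multigraph with $2\ell-j$ vertices and $2\ell-2$ edges. Choose a spanning tree, and bound each of the $j-1$ remaining factors by $r$. Integrating out the leaves one at a time and using (6), we see that the product over the tree has expectation at most one. The covariance is thus at most $b_1\cdots b_\ell\,r^{j-1}$.

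There are at most $\binom\ell jN^{2\ell-j}$ such pairs of terms, and
$$\sum_{j=1}^\ell\binom\ell jN^{-j}r^{j-1}\le\frac\ell N\Big(1+\frac rN\Big)^{\ell-1}.\qquad∎$$
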